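# Provable Compositional Generalization with Finite Components: A Decidable Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

When does fitting a training set force a compositional model to be correct on every unseen combination? We answer this question for every finite library of components, wired into arbitrary trees or arbitrary directed acyclic graphs. The only obstruction is the ability to compute arbitrarily long conjunctions. If the components have this ability, no proper subset of the inputs guarantees generalization, even when the graph is known. If they lack it, the inputs with at most $R$ non-default factors suffice, where $R$ is independent of the input length, depth and wiring. All other labels can then be computed in polynomial time, and on sufficiently diverse data every model with error below a fixed constant is exactly correct.

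We also determine which libraries satisfy the condition. For trees, they are the locally reversible libraries. For graphs, they are those whose computations are all determined by boundedly many low-degree polynomials over prime fields. Both properties are decidable from the component tables. Finally, under a standard cryptographic assumption, we characterize the libraries whose logical combinations can be learned efficiently without knowing the tree.

## 1 Introduction

A compositional task is built from a few components but has exponentially many inputs. A learner sees a vanishing fraction of them and is expected to handle the rest (Fodor and Pylyshyn 1988; Lake and Baroni 2018). The basic theoretical question is when success on the training inputs forces success on the others.

Li (2025) studies this question for computational graphs with finitely many hidden values. The answer given there is a condition on the trained model: its graph aligns with a reference graph, and its hidden values correspond bijectively to the reference values on the training data. Necessity is obtained by assuming that all test component inputs were seen in training and taking the model as its own reference. This leaves open which components make generalization guaranteed, how much data is needed, and whether the graph must be known.

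We give a condition on the components alone. Say that a training set *certifies* a family of models if any two members that agree on it agree everywhere.

**Theorem 1 (Necessary and Sufficient Condition).** *Let $\mathcal F$ be the family of all tree models, or of all graph models, over a finite library. The following are equivalent.*

1. *$\mathcal F$ is conjunction-bounded (Definition 4).*
2. *For some input length $n$, some proper subset of the inputs certifies $\mathcal F$.*
3. *There is a constant $R$ such that, for all $n$, every Hamming ball of radius $R$ certifies $\mathcal F$.*
4. *There is a constant $R$ such that, for all $n$, two different tasks in $\mathcal F$ disagree with probability at least $\sigma^R$ under every $\sigma$-diverse distribution (Definition 3).*

Thus, if even one input can safely be left out of training, all but polynomially many can be left out. The second result identifies the libraries for which this happens.

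**Theorem 2 (Characterization of Libraries).** *Let $\mathcal L$ be a finite library.*

1. *Its tree family is conjunction-bounded if and only if $\mathcal L$ is locally reversible (Definition 5).*
2. *Its graph family is conjunction-bounded if and only if $\mathcal L$ has a bounded polynomial description (Definition 6).*
3. *Both conditions are decidable from the component tables.*

The paper makes three contributions.

1. An unconditional *classification* of all finite libraries (Theorems 1 and 2). Its main technical part is the structure theorem for graphs, which assumes no algebraic identities on the components.
2. *Quantitative guarantees* on both sides. Under the condition, a polynomial-time algorithm predicts every label without knowing the graph. For trees, $O(n\log n)$ random examples make every fitting model exactly correct. Without the condition, every exact learner needs a constant fraction of all labels.
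3. A characterization of when *prior knowledge of the tree* is computationally necessary, once the learner has access to the test distribution (Theorem 3).

Two libraries show the contrast. Every network of XOR gates computes an affine function, so it is determined by the inputs with at most one nonzero bit. A network of AND gates with suitable input embeddings can single out any one of the $2^n$ inputs, so no input can be omitted. Theorem 1 says that every finite library behaves like one of these two.

## 2 Definitions and Assumptions

Fix a finite input alphabet $\Sigma$ and a finite output alphabet $Y$, both containing $0$ and $1$. Constants may depend on these alphabets and on the library, but never on $n$.

### 2.1 Setting Definitions

**Definition 1 (Library).** A *library* $\mathcal L$ consists of a set $Q$ of $w\ge2$ hidden values and finitely many *components* $g:Q^j\to Q$. Each arity satisfies $1\le j\le k$, where $k\ge2$.

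**Definition 2 (Models and Tasks).** A *graph model* on inputs $x\in\Sigma^n$ is a finite directed acyclic graph of the following form.

- Each source is a constant in $Q$, or reads one input $x_i$ through its own embedding $\Sigma\to Q$.
- Each other node applies a component to a tuple of earlier nodes.
- One node is the root. A readout $Q\to Y$ turns the *root value* $G(x)$ into the output.

In a *tree model*, the graph is a tree and each input is read by at most one leaf. The two families are written $\operatorname{Graph}(\mathcal L)$ and $\operatorname{Tree}(\mathcal L)$. A *task* in a family is a function computed by one of its models.

Embeddings and readouts are arbitrary. Components may be reused freely, and size and depth are unrestricted. The task and the fitted model may have unrelated graphs.

**Definition 3 (Training Data).** A set $T\subseteq\Sigma^n$ *certifies* $\mathcal F$ if any two tasks in $\mathcal F$ that agree on $T$ are equal. The *ball* of radius $R$ around $o\in\Sigma^n$ consists of the inputs that differ from $o$ in at most $R$ positions. For $\sigma>0$, a distribution on $\Sigma^n$ is *$\sigma$-diverse* if every symbol has conditional probability at least $\sigma$ after every prefix.

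### 2.2 Condition Definitions

A *hybrid* of $x$ and $x'$ is an input $z$ with $z_i\in\{x_i,x_i'\}$ for all $i$. If $x$ and $x'$ differ in $d$ positions, their hybrids form a $d$-dimensional cube. We identify a hybrid with the set $J\subseteq[d]$ of positions switched away from a chosen corner. Restricting a model to such a cube gives a model of the same family on $d$ binary inputs.

**Definition 4 (Triggers and Locks).** A pair $(x,x')$ is a *trigger* of a function $G$ if $G(z)\ne G(x)$ for every hybrid $z\ne x$. It is a *lock* if $(x',x)$ is also a trigger. Its *size* is the Hamming distance between $x$ and $x'$.

Let $\tau(\mathcal F)$ be the supremum of the trigger sizes of root values in $\mathcal F$. The family is *conjunction-bounded* if $\tau(\mathcal F)<\infty$. Let $\lambda(\mathcal L)$ be the supremum of the lock sizes of root values in $\operatorname{Tree}(\mathcal L)$.

A trigger of size $d$, followed by a readout, computes a conjunction of $d$ bits. Fixing some of its inputs gives triggers of every smaller size. A single leaf shows that $\tau,\lambda\ge1$.

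A *context* is a tree of components with one hole and otherwise constant leaves. It computes a map $Q\to Q$. A *switch* is a pair of maps computed by two contexts that differ at most in the constant at one leaf.

**Definition 5 (Local Reversibility).** A library is *locally reversible* if, for every switch $(e,b)$ with $e\circ e=e$ and $e\circ b=b$, the map $b$ permutes $e(Q)$.

Informally, a repeatable context cannot be switched from keeping a distinction to erasing it.

A function from a product set to $\mathbb F_p$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates. By Möbius inversion, a nonzero function has degree equal to the largest dimension of a hybrid cube on which its alternating sum is nonzero.

**Definition 6 (Bounded Polynomial Description).** A library has a *bounded polynomial description* if there is a constant $C$ with the following property. For every graph model, the root value is a function of at most $C$ functions $P_i:\Sigma^n\to\mathbb F_{p_i}$, each of degree at most $C$, where the $p_i\le w$ are primes.

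### 2.3 Necessity Assumption

The following assumption is used only for the negative part of Theorem 3.

**Assumption 1 (Pseudorandom Formulas).** There are Boolean formulas $\Phi_\ell(\kappa,u)$ of size polynomial in $\ell$, with $u\in\{0,1\}^\ell$, and distributions on keys $\kappa$, such that no polynomial-time oracle algorithm distinguishes $\Phi_\ell(\kappa,\cdot)$ from a random function with non-negligible advantage.

It follows, for example, from the decisional Diffie–Hellman assumption (Naor and Reingold 2004).

## 3 Derivations

This section states the steps toward Theorems 1 and 2. Appendix A contains the proofs.

### 3.1 Necessity

A long conjunction can hide an exception at any input.

**Proposition 1 (Necessity).** *If $\tau(\mathcal F)=\infty$, then no proper subset of $\Sigma^n$ certifies $\mathcal F$, for any $n$. Moreover, a learner that recovers every task exactly with probability at least $2/3$ needs at least $|\Sigma|^n/3$ labels in the worst case. This holds even if it chooses its examples adaptively and is given the graph and the component at every node.*

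### 3.2 Sufficiency

The condition concerns one model, while generalization compares two. We therefore first show that combining conjunction-bounded computations cannot create long conjunctions. Let $\mathcal L^2$ be the library on $Q^2$ in which each component acts coordinatewise.

**Lemma 1 (Tuples of Graphs).** *If $\operatorname{Graph}(\mathcal L)$ is conjunction-bounded, then for each $m$ there is an $r_m$ such that no tuple $(G_1,\dots,G_m)$ of root values has a trigger larger than $r_m$.*

**Lemma 2 (Pairs on a Tree).** *The following are equivalent:*

1. *$\mathcal L$ is locally reversible.*
2. *$\operatorname{Tree}(\mathcal L)$ is conjunction-bounded.*
3. *$\operatorname{Tree}(\mathcal L^2)$ is conjunction-bounded.*

A *near miss* of size $d$ consists of two tasks and a $d$-dimensional hybrid cube on which they disagree at exactly one point.

**Lemma 3 (Near Misses).** *If $\mathcal F$ is conjunction-bounded, its near misses have size at most some constant $R$. For trees one may take*
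$$R=k\,\tau(\operatorname{Tree}(\mathcal L))+\tau(\operatorname{Tree}(\mathcal L^2)).$$

**Proposition 2 (Sufficiency).** *If near misses have size at most $R$, then statements 3 and 4 of Theorem 1 hold with this $R$.*

### 3.3 The Libraries That Satisfy the Condition

Lemma 2 settles the tree case. For graphs, we unfold a model into a tree and examine what can travel along its long paths.

A *spine* $s$ is a sequence of components, each with a marked argument through which the path passes. Assigning *side values* to the other arguments gives a map $Q\to Q$. Let $X(s)$ be the set of all maps obtained in this way. Concatenating spines multiplies these sets under composition.

A set $X=X(s)$ is a *loop* if $XX=X$. A loop is a finite semigroup, so it contains an idempotent. A function $F$ from inputs to maps $Q\to Q$ is *realizable* if some graph with an additional source $q$ computes $F(x)(q)$.

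A finite nilpotent group $\Gamma$ is the direct product of its Sylow subgroups $\Gamma_p$. A *coordinate* of $\Gamma$ is a function $\Gamma\to\mathbb F_p$ that factors through $\Gamma_p$, for a prime $p$ dividing $|\Gamma|$. The coordinates jointly determine a group element.

**Lemma 4 (Loops).** *Suppose $\operatorname{Graph}(\mathcal L)$ is conjunction-bounded. Let $X$ be a loop and $e\in X$ an idempotent.*

1. *$\Gamma=eXe$ is a nilpotent group, and it acts faithfully on $e(Q)$.*
2. *A product $y=y_m\cdots y_1$ of elements of $X$ is determined by $y_1$, $y_m$ and $eye$.*
3. *The coordinates of all realizable $\Gamma$-valued functions have uniformly bounded degree.*

So a loop accumulates only low-degree information from its side inputs. We next show that any other information reaches the root along boundedly many paths.

Consider trees whose leaves are independent variables in $Q$. For a prime $p\le w$, call $\varphi:Q\to\mathbb F_p$ *tame* if the degree of $\varphi\circ G$ is bounded over all such trees $G$. Write $a\equiv a'$ if every tame function agrees on $a$ and $a'$. A node $v$ of a tree is *live* if two leaf assignments that differ only below $v$ give equivalent values at $v$ but different root values.

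**Lemma 5 (Live Nodes).** *Suppose $\operatorname{Graph}(\mathcal L)$ is conjunction-bounded. In every tree, the live nodes are closed under taking parents. The number of leaves of the resulting subtree is bounded by a computable function of $w$ and $k$.*

**Proposition 3 (Structure).** *If $\operatorname{Graph}(\mathcal L)$ is conjunction-bounded, then $\mathcal L$ has a bounded polynomial description. Its constant $C$ can be computed from $w$ and $k$ alone.*

The computable bound is what makes the condition decidable.

## 4 Example Approach

Suppose $\mathcal F$ is conjunction-bounded, and let $R$ be as in Lemma 3. On a cube of dimension $R+1$, the value of a task at one corner is determined by its values at the other corners. This *completion rule* is a table of constant size that depends only on $\mathcal F$ and $Y$.

The following algorithm uses the rule to move the training ball toward the test input. The idea of moving a ball is due to Gopalan et al. (2016).

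**Algorithm 1 (Prediction from a Ball).** The input consists of the labels of $f$ on the radius-$R$ ball around $o$, and a test input $x$. Let $F(J)$ be the label of the input that equals $x$ on $J$ and $o$ elsewhere.

1. Read $T_0(J)=F(J)$ from the training set, for all $|J|\le R$.
2. For $t=1,\dots,n$ and each $J\subseteq\{t+1,\dots,n\}$ with $|J|\le R$:
   - if $|J|<R$, set $T_t(J)=T_{t-1}(J\cup\{t\})$;
   - if $|J|=R$, obtain $T_t(J)$ by applying the completion rule to the values $T_{t-1}(K)$, $K\subsetneq J\cup\{t\}$.
3. Return $T_n(\varnothing)$.

**Corollary 1 (Exact Generalization).** *Let $f$ be a task in a conjunction-bounded family.*

1. *Algorithm 1 returns $f(x)$ for every $x$, using $O(n^R)$ training labels and $O(n^{R+1})$ table operations.*
2. *For trees, draw $O(\sigma^{-R}(n\log n+\log(1/\delta)))$ examples from any $\sigma$-diverse distribution. With probability at least $1-\delta$, every model in the family that fits them equals $f$ on all inputs. For graphs, the same holds with $n^R$ in place of $n\log n$.*

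The second statement does not depend on how the model was trained.

## 5 Minimal Example

Four libraries, each with one binary component, separate the conditions. The *agreement* component on $\{0,1,\bot\}$ returns its arguments' common value if they are equal, and $\bot$ otherwise.

| Component | Trees conjunction-bounded | Graphs conjunction-bounded | Lock size |
|---|---|---|---|
| XOR | yes | yes | 1 |
| Multiplication in $S_5$ | yes | no | bounded |
| AND | no | no | 1 |
| Agreement | no | no | unbounded |

If every component is a bijection in each argument, all contexts are permutations, so the library is locally reversible. This covers modular addition, group multiplication and Latin squares.

For a group of order $w$, the constants are explicit. A tree computes a product of its leaves in some order. On a cube of dimension $d\ge w$, two of the $d+1$ hybrids that switch an initial segment have equal products. By cancellation, switching only the interval between them leaves the product unchanged. Hence $\tau\le w-1$. Applying this also to the square of the group gives $R\le w^2+2w-3$.

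Reusing inputs changes the answer for $S_5$. For every $d$, this group has a nontrivial iterated commutator $[g_1,\dots,g_d]$. The expression $[g_1^{x_1},\dots,g_d^{x_d}]$ is nontrivial only when all bits equal one.

With two hidden values, a lock has size at most one, because any intermediate hybrid would repeat an endpoint value. An agreement tree on $d$ bits has a lock of size $d$.

## 6 Discussion

### 6.1 Structural Alignment

Under the condition of Theorem 1, the learner needs neither the task's graph nor a regularizer that minimizes representations. When the condition fails, Proposition 1 shows that neither one restores a guarantee for all tasks. This is compatible with Li (2025), whose reference graph is only required to exist and whose training data may be designed for the particular task.

### 6.2 When Prior Knowledge Is Necessary

If exact generalization is impossible, one can ask for accuracy on a given test distribution. Call a family *efficiently learnable* if it is PAC learnable with membership queries. That is, the learner draws inputs from an arbitrary unknown distribution and may request any label. It must reach error $\varepsilon$ with probability $1-\delta$ in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.

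Here the relevant obstruction is a lock. Let *strict NAND* be the extension of NAND to $\{0,1,\bot\}$ that returns $\bot$ whenever an argument is $\bot$. A model in $\operatorname{Logic}(\mathcal L)$ is a tree of strict NAND gates, followed by a readout. Its leaves are constants or tree models over $\mathcal L$ with outputs in $\{0,1,\bot\}$, and these read disjoint sets of inputs.

**Theorem 3 (Necessity of Structural Knowledge).** *Let $\mathcal L$ be a finite library.*

1. *$\operatorname{Logic}(\mathcal L)$ is efficiently learnable if the learner is given the shape of the tree and the positions of the inputs.*
2. *If $\lambda(\mathcal L)<\infty$, both $\operatorname{Tree}(\mathcal L)$ and $\operatorname{Logic}(\mathcal L)$ are efficiently learnable without this information.*
3. *If $\lambda(\mathcal L)=\infty$, then under Assumption 1, $\operatorname{Logic}(\mathcal L)$ is not efficiently learnable without it.*

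*Whether $\lambda(\mathcal L)$ is finite is decidable.*

### 6.3 Limitations and Future Work

Hidden values are finite, as in Li (2025). The general constants come from Ramsey theory and can be very large. Our algorithms are combinatorial, and we do not show that gradient descent finds a fitting model.

The lower bounds are worst-case over a family. For graphs, Proposition 1 is measured in the input length, and the conjunctions it uses may need graphs of exponential size. It remains open to classify graphs of polynomial size, and to strengthen part 2 of Theorem 3 to a mistake bound on arbitrary test sequences.

## 7 Related Work

### Compositional Generalization

Wiedemer et al. (2023) give sufficient support conditions when the composition function is known. Ahuja and Mansouri (2024) treat particular sequence architectures, and Lippl and Stachenfeld (2025) treat kernel models. Kong et al. (2026) give witness conditions under which identified modules recombine. Chang et al. (2025) formalize generalization by substituting equivalent fragments, and observe difficulties when an input acts along several paths. Our tree arguments use such substitutions, and Theorem 2 identifies the libraries for which reusing inputs destroys the guarantee. Abbe et al. (2023) study training on a Hamming ball as a model of length generalization.

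### Closest Theoretical Work

Low-degree polynomials and low-sensitivity functions are determined by small balls (Gopalan et al. 2016). Small balls also hit regular branching programs (Braverman et al. 2014). The tree case of Lemma 3 transfers an identity from one model to another, in the spirit of Gurjar et al. (2015).

For groups, the link between nilpotence, low degree and the absence of long conjunctions goes back to Barrington, Straubing and Thérien (1990). In universal algebra, the counterpart of our graph condition is supernilpotence. Its structure is known for algebras satisfying additional identities, such as Mal'cev algebras (Kearnes 1999; Aichinger and Mudrinski 2010; Aichinger 2019). Our loop groups adapt the twin groups used by Kearnes. We are not aware of an earlier structure theorem or decision procedure that covers arbitrary finite libraries.

### Algorithmic Approaches

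Learnability has been classified for Boolean gate sets with unrestricted reuse (Dalmau 1999; ten Cate 2026) and studied over monoids (Gavaldà, Tesson and Thérien 2006). Known structure permits efficient query learning (Sakakibara 1990; Gavaldà and Guijarro 1995). Part 1 of Theorem 3 is a version of this fact.

Unknown structure can be learned exactly when there are two hidden values (Angluin, Hellerstein and Karpinski 1993; Bshouty, Hancock and Hellerstein 1995; Nakamura 2000). Part 2 gives the weaker PAC guarantee for every library with bounded locks. It combines local reduction, as in Arnborg et al. (1993), with Occam's razor (Blumer et al. 1987). Part 3 follows the strategy of Angluin and Kharitonov (1995), who use consistency checks to make queries uninformative.

## 8 Conclusion

For finite components, long conjunctions are the only obstruction to guaranteed compositional generalization. Excluding them amounts to local reversibility for trees and to low-degree polynomial structure for graphs. Both properties can be checked before training. When they hold, combinations of boundedly many factors determine all others, whatever the wiring.

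## References

- Abbe, E., Bengio, S., Lotfi, A., and Rizk, K. 2023. Generalization on the unseen, logic reasoning and degree curriculum. *ICML*.
- Ahuja, K., and Mansouri, A. 2024. On provable length and compositional generalization. arXiv preprint.
- Aichinger, E. 2019. Bounding the free spectrum of nilpotent algebras of prime power order. *Israel J. Math.*
- Aichinger, E., and Mudrinski, N. 2010. Some applications of higher commutators in Mal'cev algebras. *Algebra Universalis*.
- Angluin, D., Hellerstein, L., and Karpinski, M. 1993. Learning read-once formulas with queries. *J. ACM*.
- Angluin, D., and Kharitonov, M. 1995. When won't membership queries help? *JCSS*.
- Arnborg, S., Courcelle, B., Proskurowski, A., and Seese, D. 1993. An algebraic theory of graph reduction. *J. ACM*.
- Barrington, D., Straubing, H., and Thérien, D. 1990. Non-uniform automata over groups. *Inf. Comput.*
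- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. 1987. Occam's razor. *Inf. Process. Lett.*
- Braverman, M., Rao, A., Raz, R., and Yehudayoff, A. 2014. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*
- Bshouty, N., Hancock, T., and Hellerstein, L. 1995. Learning Boolean read-once formulas over generalized bases. *JCSS*.
- Chang, H., et al. 2025. Characterizing pattern matching and its limits on compositional task structures. arXiv:2505.20278.
- Dalmau, V. 1999. Boolean formulas are hard to learn for most gate bases. *ALT*.
- Fodor, J., and Pylyshyn, Z. 1988. Connectionism and cognitive architecture: A critical analysis. *Cognition*.
- Gavaldà, R., and Guijarro, D. 1995. Learning ordered binary decision diagrams. *ALT*.
- Gavaldà, R., Tesson, P., and Thérien, D. 2006. Learning expressions and programs over monoids. *Inf. Comput.*
- Gopalan, P., Nisan, N., Servedio, R., Talwar, K., and Wigderson, A. 2016. Smooth Boolean functions are easy. *ITCS*.
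- Graham, R., Rothschild, B., and Spencer, J. 1990. *Ramsey Theory*, 2nd ed. Wiley.
- Gurjar, R., Korwar, A., Saxena, N., and Thierauf, T. 2015. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. *CCC*.
- Kearnes, K. 1999. Congruence modular varieties with small free spectra. *Algebra Universalis*.
- Kong, L., et al. 2026. From reasoning traces to reusable modules. arXiv:2606.18089.
- Lake, B., and Baroni, M. 2018. Generalization without systematicity. *ICML*.
- Li, Y. 2025. A theoretical analysis of provable compositional generalization in neural networks: A necessary and sufficient condition. arXiv preprint.
- Lippl, S., and Stachenfeld, K. 2025. When does compositional structure yield compositional generalization? A kernel theory. *ICLR*.
- Nakamura, A. 2000. Query learning of bounded-width OBDDs. *Theor. Comput. Sci.*
- Naor, M., and Reingold, O. 2004. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*.
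- Sakakibara, Y. 1990. Learning context-free grammars from structural data in polynomial time. *Theor. Comput. Sci.*
- Simon, I. 1990. Factorization forests of finite height. *Theor. Comput. Sci.*
- ten Cate, B. 2026. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961.
- Wiedemer, T., Mayilvahanan, P., Bethge, M., and Brendel, W. 2023. Compositional generalization from first principles. *NeurIPS*.

## Appendix A: Proofs

### A.1 Mathematical Preliminaries

We use four classical results. The first two are in Graham, Rothschild and Spencer (1990), and their bounds are computable.

- **Ramsey's theorem.** For all $c,M$ there is a $t$ such that every $c$-coloring of the pairs in $\{0,\dots,t\}$ has $M+1$ points whose pairs all have one color.
- **Folkman's theorem.** For all $c,d$ there is an $N(c,d)$ with the following property. Every $c$-coloring of the nonempty subsets of a set of that size has $d$ disjoint nonempty blocks whose nonempty unions all have one color.
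- **Simon's theorem** (Simon 1990). Given a homomorphism from nonempty words to a finite semigroup $S$, every word has a factorization tree of height at most $9|S|$. Its leaves are the letters, and each internal node is the concatenation of its children. If a node has more than two children, they all have the same idempotent image.
- **Augmentation ideals.** If $P$ is a finite $p$-group, any product of $|P|$ elements of the form $g-1$ is zero in $\mathbb F_p[P]$.

The *heavy path* of a tree starts at the root and always enters a child with the most inputs. The number of inputs falls by a factor of at most $k$ at each step. Hence, in a tree with $d$ inputs, at least $\log_k d$ nodes of this path have an input below an off-path child.

**Lemma 6 (Pumping).** *Suppose each tree has one of $T$ types, and its type is determined by its root component and the types of its immediate subtrees. If a tree has more than $k^T$ inputs, there are trees of the same type with arbitrarily many inputs.*

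*Proof.* More than $T$ different input counts occur on the heavy path. So two nested subtrees have the same type and different counts. Repeat the part between them, using fresh inputs each time. ∎

### A.2 Proofs in Derivations Section

#### Necessity

**Proof of Proposition 1.** Take a root value on $n$ bits with $G(J)\ne G(\varnothing)$ for all $J\ne\varnothing$. Given $a\in\Sigma^n$, choose the embeddings so that $i\in J$ exactly when $x_i\ne a_i$. Let the readout be the indicator of $G(\varnothing)$. The resulting task $f_a$ is $1$ at $a$ and $0$ elsewhere. The same graph with a constant readout computes zero. Therefore a certifying set contains every $a$.

Suppose a learner requests at most $q$ labels. On the zero task, some $a$ is requested with probability at most $q/|\Sigma|^n$. On the task $f_a$, the learner therefore outputs zero with probability at least $2/3-q/|\Sigma|^n$. This must be at most $1/3$. ∎

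#### Sufficiency

**Proof of Lemma 1.** Write $\tau=\tau(\operatorname{Graph}(\mathcal L))$. Suppose the tuple has a trigger of size $N(w^m,\tau+1)$, with its unique value at $\varnothing$. Color each nonempty set by the value of the tuple. Folkman's theorem gives $\tau+1$ blocks whose nonempty unions share a color. This color differs from the value at $\varnothing$ in some entry $G_i$. Let one new bit control each block, and leave all other inputs unswitched. This turns $G_i$ into a graph model with a trigger of size $\tau+1$, a contradiction. ∎

**Proof of Lemma 2.** Statement 3 implies statement 2 by using equal values in both coordinates.

*2 implies 1.* Let $(e,b)$ violate local reversibility. Since $e\circ b=b$, the map $b$ sends $e(Q)$ into itself. As it does not permute this set, some $q\in e(Q)$ satisfies $b^j(q)\ne q$ for all $j\ge1$. Stack $d$ copies of the context above the constant $q$, each with its own bit choosing $e$ or $b$. The map $e$ fixes $e(Q)$ pointwise, so the root value at $J$ is $b^{|J|}(q)$. This is a trigger of size $d$, for every $d$.

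*1 implies 3.* Suppose a tree over $\mathcal L^2$ has a trigger of size at least $k^t$, with its unique value at $\varnothing$. Choose $t$ nodes of the heavy path that have off-path inputs. Keep one such input at each, and leave all other inputs unswitched.

The path splits into $t$ consecutive contexts. From the bottom, context $i$ computes $\alpha_i$ when its input is unswitched and $\beta_i$ when it is switched. Color each pair $0\le i<j\le t$ by the switch
$$(\alpha_j\cdots\alpha_{i+1},\ \ \alpha_j\cdots\alpha_{i+2}\beta_{i+1}).$$
For large $t$, Ramsey's theorem gives $i_0<\dots<i_{w^2+1}$ with a common color $(e,b)$. These indices delimit $w^2+1$ consecutive blocks. Comparing the colors on $i_0,i_1,i_2$ gives $e\circ e=e$ and $e\circ b=b$.

Let $q\in e(Q^2)$ be the value after the first block when nothing is switched. Each coordinate of $(e,b)$ is a switch over $\mathcal L$. By local reversibility, each coordinate of $q$ lies on a cycle of the corresponding coordinate of $b$. So $b^j(q)=q$ for some $1\le j\le w^2$.

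Switch the first input in each of the next $j$ blocks. The value after them is $b^j(q)=q=e^j(q)$, so the root value is unchanged. This contradicts the trigger. ∎

**Proof of Lemma 3.** Let $f,f'$ form a near miss of size $d$, with root values $G,G'$.

For graphs, the value of $(G,G')$ at the point of disagreement occurs nowhere else in the cube. Lemma 1 gives $d\le r_2$.

For trees, write $\tau$ and $\tau_2$ for the trigger bounds over $\mathcal L$ and $\mathcal L^2$. Both are finite by Lemma 2. Suppose $d>k\tau+\tau_2$, and orient the cube so that the disagreement is at $[d]$.

We first find sets $D'\subsetneq D$ with $|D|\le k\tau$ such that
$$f(D\cup J)=f(D'\cup J)\qquad\text{for all }J\subseteq J^*:=[d]\setminus D.\tag{1}$$
If the tree of $f$ does not read some input $i$, take $D=\{i\}$ and $D'=\varnothing$. Otherwise, take a lowest node with more than $\tau$ inputs, and let $D$ be those inputs. Then $\tau<|D|\le k\tau$. This subtree has no trigger of size $|D|$, so some $D'\subsetneq D$ gives it the same value as $D$. This proves (1).

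Next, the function $J\mapsto(G'(D\cup J),G'(D'\cup J))$ is the root value of a tree over $\mathcal L^2$. Choose a minimal $J_0\subseteq J^*$ at which it has the same value as at $J^*$. Then $(J_0,\varnothing)$ is a trigger, so $|J_0|\le\tau_2$ and $D\cup J_0\ne[d]$. Since $f$ and $f'$ agree on proper subsets of $[d]$,
$$
\begin{aligned}
f'([d])&=f'(D\cup J_0)=f(D\cup J_0)=f(D'\cup J_0)\\
&=f'(D'\cup J_0)=f'(D'\cup J^*)=f(D'\cup J^*)=f([d]).
\end{aligned}
$$
This is a contradiction. ∎

**Proof of Proposition 2.** Let $E\ne\varnothing$ be the set where two tasks disagree. Given $o$, choose $x\in E$ closest to $o$. No other hybrid of $x$ and $o$ lies in $E$, so their distance is at most $R$. This proves statement 3.

Call a prefix *open* if it extends to a point of $E$. For $x\in E$, call position $i$ *constrained* if some symbol $x_i'$ makes $x_1\cdots x_{i-1}x_i'$ not open. Put $x_i'=x_i$ at the other positions. Any hybrid $z\ne x$ of $x$ and $x'$ has a non-open prefix, ending at the first position where it differs from $x$. So this cube is a near miss, and $x$ has at most $R$ constrained positions.

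Let $\mu$ be $\sigma$-diverse. Sample the symbols in order from the conditional distributions of $\mu$, conditioning each step on keeping the prefix open. This defines a probability distribution $\nu$ on $E$. The conditioning event has probability one at an unconstrained position and at least $\sigma$ at a constrained one. Hence $\mu(x)\ge\sigma^R\nu(x)$ for $x\in E$. Summing gives $\mu(E)\ge\sigma^R$. ∎

**Proof of Theorem 1.** Lemma 3 and Proposition 2 show that statement 1 implies statements 3 and 4. Statement 3 implies statement 2 by taking $n>R$. So does statement 4: under the uniform distribution with $n>R$, two tasks cannot differ at only one input. Finally, statement 2 implies statement 1 by Proposition 1. ∎

#### The Libraries That Satisfy the Condition

**Proof of Lemma 4.** Realizable functions are closed under pointwise composition and under fixing inputs. Every function from a single input to $X$ is realizable, by letting all side arguments of the spine read that input. A realizable function amounts to a tuple of $w$ root values. By Lemma 1, its triggers have size at most $r=r_w$.

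*Part 1.* The set $eXe$ is a monoid with identity $e$. For $b\in eXe$, the function $J\mapsto b^{|J|}$, with $b^0=e$, is realizable on any number of bits. Since triggers are bounded, $b^j=e$ for some $j\ge1$. So $\Gamma$ is a group. Each of its elements is determined by its action on $e(Q)$.

If $\Gamma$ were not nilpotent, it would have a nontrivial iterated commutator $[g_1,\dots,g_d]$ for every $d$. The realizable function $[g_1^{x_1},\dots,g_d^{x_d}]$ would then have a trigger of size $d$.

*Part 2.* The *rank* of a map is the size of its image. We claim that all elements of $X$ have the same rank. If $e'\in X$ is idempotent and $z\in X$, then $e'ze'$ is invertible in $e'Xe'$ by part 1. Hence $\operatorname{rank}e'\le\operatorname{rank}z$.

Since $X=XX$, any element of $X$ is a product of more than $|X|$ elements of $X$. Two prefixes of this product are equal, say $u=uv$. We can therefore insert an idempotent power of $v$ after $u$. So the element has minimum rank, which proves the claim.

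It follows that $y_m\cdots y_1$ has the image of $y_m$ and the kernel of $y_1$. Suppose $y,y'\in X$ have the same image and kernel, and $eye=ey'e$. By equality of ranks, $e$ is injective on their image, so $ye=y'e$. Also by equality of ranks, $e(Q)$ meets every class of their kernel. Hence $y=y'$.

*Part 3.* Degree is detected on hybrid cubes, so let $F$ be a realizable $\Gamma$-valued function on subsets of $[d]$. Process the sets $K\subseteq[d]$ in order of increasing size. Maintain a realizable function $F'$, initially $F$, that equals $e$ on all processed sets.

When processing $K$, let $M_K(J)=F'(J\cap K)$ and $g_K=F'(K)$. The function $M_K$ is realizable. It equals $g_K$ if $K\subseteq J$ and $e$ otherwise. If $g_K\ne e$, it has a trigger of size $|K|$, so $|K|\le r$. Replace $F'$ by $M_K^{-1}F'$. This is realizable because inversion in $\Gamma$ is a fixed positive power. It equals $e$ at $K$ and is unchanged on the earlier sets.

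At the end, $F$ is an ordered product of functions $M_K$ with $|K|\le r$. Let $g_{K,p}$ be the projection of $g_K$ to $\Gamma_p$. In $\mathbb F_p[\Gamma_p]$, the projection of $F$ is
$$\prod_K\Bigl(1+(g_{K,p}-1)\prod_{i\in K}x_i\Bigr).$$
Every term of the expansion with $|\Gamma_p|$ or more factors $g_{K,p}-1$ vanishes. So the expression has degree at most $r|\Gamma|$. A coordinate extends linearly to the group algebra and obeys the same bound. ∎

**Proof of Lemma 5.** We begin with two observations.

*(i) Changing one argument of a component within its $\equiv$-class keeps the output in its class.* Indeed, let $\alpha:Q\to Q$ be the map obtained by fixing the other arguments. If $\varphi$ is tame, so is $\varphi\circ\alpha$, because fixing variables does not increase degree.

*(ii) Let $X(s)$ be a loop with idempotent $e$, and let $y$ be the map computed by $s$. Then $eye$ depends on the side values only through their $\equiv$-classes.* Fix all side values but one, and write $\gamma(a)=eye$ as a function of the remaining value $a$. For every tree $G$, the function $\gamma\circ G$ is realizable. By part 3 of Lemma 4, every coordinate of $\gamma$ is tame. Its prime is at most $w$ because $\Gamma$ acts faithfully on $e(Q)$. Hence $a\equiv a'$ implies $\gamma(a)=\gamma(a')$.

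By (i), the parent of a live node is live.

Now suppose that a path to the root has $t$ nodes with a live off-path child. Cut its spine into $t$ pieces, each containing one such node. Color each pair $0\le i<j\le t$ by the set of maps of pieces $i+1,\dots,j$. There are at most $2^{w^w}$ colors. For a computable $t=t(w)$, Ramsey's theorem gives three consecutive blocks with the same set $X$, satisfying $XX=X$.

Let $v$ be a live off-path child in the middle block, and take two assignments that witness this. Under both assignments, the first block computes the same map, and so does the third. Let $y$ be the map of the three blocks together. By (ii), $eye$ is the same under both. Part 2 of Lemma 4 shows that $y$ is the same. The root values therefore agree, a contradiction.

So every path in the live subtree has fewer than $t$ branching nodes, and the subtree has at most $k^t$ leaves. ∎

**Proof of Proposition 3.** Unfold the graph into a tree, and regard its leaves as independent variables in $Q$. It suffices to describe this tree, since substituting functions of single inputs for its leaves does not increase degree. In this proof, "bounded" means bounded by a computable function of $w$ and $k$.

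*Step 1: Reduction to the live subtree.* Call the maximal non-live nodes *frontier nodes*. For each frontier node and each $\equiv$-class it attains, fix one assignment to its leaves that attains the class. Given an assignment $x$, replace the part below each frontier node by the fixed assignment for its class. Call the result $x^*$. Making these replacements one at a time shows that $G(x^*)=G(x)$, because frontier nodes are not live.

Call a live node *special* if it does not have exactly one live child. By Lemma 5, there are boundedly many special nodes. The other live nodes form boundedly many spines, whose side values come from frontier nodes. Hence $G(x^*)$ is determined by:

- the values of the live leaves of the original tree;
- the classes at the frontier children of special nodes;
- the maps computed by these spines at $x^*$.

If no node is live, it is determined by the class at the root.

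*Step 2: Describing a spine.* Apply Simon's theorem to $s\mapsto X(s)$. This gives a factorization tree of bounded height $h$. At a node with two children, the map is determined by the maps of the children. At a node with more children, part 2 of Lemma 4 shows that the map $y$ is determined by the first child, the last child and one group element $eye$. Here we fix one idempotent $e$ for each loop.

By induction, the map of the spine is determined by the side values of at most $2^h$ components and by at most $2^h$ group elements. The side values at $x^*$ are determined by the frontier classes at $x$. The group elements are the same at $x$ and $x^*$, by observation (ii) above.

Altogether, $G(x)$ is determined by boundedly many functions of $x$ of three kinds:

- indicators of the value of a leaf;
- tame functions of the value of a subtree;
- coordinates of a group element $eye$, where $y$ is computed by a spine whose set of maps is a loop.

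*Step 3: Computable degree bounds.* The first kind has degree one. For the second kind, fix the prime $p$. Give a tree $H$ with binary inputs and constant leaves the type
$$\Delta(H)=\sum_J(-1)^{|J|}[H(J)]\in\mathbb F_p^{Q},$$
where $J$ ranges over subsets of its inputs and $[q]$ is the basis vector of $q$. The type of a tree is a multilinear function of the types of its immediate subtrees, so Lemma 6 applies. The alternating sum of $\varphi\circ H$ depends only on $\Delta(H)$. If it were nonzero for a tree with more than $k^{p^w}$ inputs, pumping would give arbitrarily large degrees. So every tame function has degree at most $k^{p^w}$ on every tree.

For the third kind, view the spine with its side subtrees as a tree with a hole. Subtrees off the spine have the types above. The type of a subtree on the spine has two entries. The first is the set of maps of its spine. The second is the alternating sum, in $\mathbb F_p^{Q^Q}$, of the maps it computes.

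There are boundedly many types, and each is again determined by the root component and the types of the immediate subtrees. Pumping preserves both the loop $X$ and the alternating sum of each coordinate of $eye$. A degree above the threshold of Lemma 6 would therefore give arbitrarily large degrees for the same group. This contradicts part 3 of Lemma 4. ∎

**Proof of Theorem 2.** Part 1 is Lemma 2, and Proposition 3 is one direction of part 2.

For the other direction, suppose there is a bounded polynomial description with constant $C$, and put $N=N(w^C,C+1)$. A trigger of a root value is also a trigger of its tuple of polynomials. Suppose one has size $N$, with its unique value at $\varnothing$. Folkman's theorem gives $C+1$ blocks such that some polynomial is constant on their nonempty unions and has a different value at $\varnothing$. As a function of the block bits, this polynomial has degree $C+1$. But identifying and fixing inputs does not increase degree. So $\tau<N$.

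For part 3, first consider trees. The context maps form a computable submonoid of $Q^Q$. Every switch with unequal entries has the form $(u\alpha v,u\beta v)$. Here $u,v$ are context maps, and $\alpha,\beta$ come from one component with side constants that differ in one place. So all switches can be listed and checked.

For graphs, compute $C$ from Proposition 3 and $N$ as above. The family is conjunction-bounded exactly when it has no trigger of size $N$. The root values on $N$ bits form the closure of the single-input functions under the components. This finite set can be computed and inspected. ∎

### A.3 Proofs in Example Approach Section

**Proof of Corollary 1.** We show by induction that $T_t(J)=F([t]\cup J)$. The step is immediate if $|J|<R$. If $|J|=R$, the function $K\mapsto F([t-1]\cup K)$ on subsets of $J\cup\{t\}$ is a task on $R+1$ bits. Its values on proper subsets are in $T_{t-1}$, so the completion rule gives the remaining value. Thus $T_n(\varnothing)=f(x)$. Each table has $O(n^R)$ entries.

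For part 2, let $M$ be the number of tasks on $n$ inputs. By Proposition 2, the probability that some incorrect task fits $m$ examples is at most $M\exp(-\sigma^Rm)$. Tasks are determined by a ball, so $\log M=O(n^R)$.

For trees, absorb constant subtrees and unary nodes into neighboring tables. Fewer than $2n$ nodes remain, each with a table of constant size. Counting shapes, tables and input positions gives $\log M=O(n\log n)$. ∎

### A.4 Proofs in Discussion Section

We prove Theorem 3. Put $W=\max(w,3)$, so that every node takes at most $W$ values. Both learners below draw and label $m$ inputs. They return a consistent predictor from a class of size $2^{O(n\log n)}$ that is fixed in advance. By the union bound, $m=O((n\log n+\log(1/\delta))/\varepsilon)$ suffices.

**Part 1.** Remove constant subtrees and unary nodes, and process the remaining nodes from the bottom up. At a leaf, the *candidates* are the symbols of $\Sigma$. At an internal node, they are the combinations of the representatives chosen at its children.

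Substitute each candidate into each current sample point and request the label. Group the candidates by their vectors of labels. Candidates that give the node the same true value fall in the same group, so there are at most $W$ groups. Choose one representative from each, and replace the corresponding part of every sample point by its representative. All labels are preserved.

The predictor performs these replacements and looks up the label of the representative at the root. As a function, it is described by $O(n)$ tables of constant size.

**Part 2.** Write $\lambda=\lambda(\mathcal L)$. We first show that no node of a model in $\operatorname{Logic}(\mathcal L)$ has a lock larger than $\lambda$.

Suppose the endpoints of a lock at a strict NAND node differ below both children. Consider the two hybrids that take one child from each endpoint. If an endpoint has value $\bot$, so does one of these hybrids. Otherwise the endpoint values are $0$ and $1$, and both hybrids have values in $\{0,1\}$. Either case contradicts the lock. So the endpoints differ below only one child and form a lock there. Descending, we reach a tree over $\mathcal L$.

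Put $L=\lambda\binom W2$. The learner maintains a box $B=\prod_i\Sigma_i$, initially $\Sigma^n$, that contains the current sample points. Position $i$ is *active* if $|\Sigma_i|\ge2$. A *rule* consists of:

- a set $D$ of at most $kL$ active positions;
- a position $i\in D$ and a symbol $a\in\Sigma_i$;
- a map from $\prod_{j\in D}\Sigma_j$ to itself that never outputs $a$ at position $i$.

While more than $L$ positions are active, the learner searches the $O(n^{kL})$ rules for one that preserves the label of every current sample point. It applies that rule to the sample and deletes $a$ from $\Sigma_i$.

Such a rule always exists. This is clear if the task does not read some active position. Otherwise, take a lowest node with more than $L$ active positions below it, and let $D$ be those positions. Then $L<|D|\le kL$. It suffices to delete one symbol at a position of $D$ without losing any value that this node attains on $B$. The rule can then send each assignment to a remaining one with the same node value.

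Suppose every deletion loses a value. For each $i\in D$, consider two different symbols of $\Sigma_i$. Each is forced at position $i$ by some attained value, so we obtain two values that force different symbols there. Since $|D|>\lambda\binom W2$, one pair of values arises at more than $\lambda$ positions. Choose a closest pair of inputs in $B$ with these two values. Their distance exceeds $\lambda$, and by minimality they form a lock. This is a contradiction.

After at most $n|\Sigma|$ rules, the box has at most $|\Sigma|^L$ points, and the learner requests all their labels. The predictor applies the rules in order and looks up the result. It is consistent with the sample and has a description of $O(n\log n)$ bits.

**Part 3.** Suppose a learner with $\varepsilon=\delta=1/10$ uses at most $n^c$ steps for large $n$, including one evaluation of its predictor. Fix a lock of size $d\ge2c+2$. With suitable embeddings and readout, it becomes a module on $d$ bits. The module returns $0$ on all zeros, $1$ on all ones, and $\bot$ otherwise. All input symbols other than $0$ are treated as $1$.

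Write $\Phi_\ell(\kappa,\cdot)$ as a NAND formula with constants. Choose $N\ge\ell d$, polynomial in $\ell$ and at least the number of leaves. Conjoin copies of $\operatorname{NAND}(u_i,0)$ until each $u_i$ occurs exactly $N$ times.

Introduce $n=\ell Nd\le N^2$ inputs $x_{i,j,t}$, with $i\in[\ell]$, $j\in[N]$ and $t\in[d]$. Choose independent uniform permutations $\pi_{i,t}$ of $[N]$. Replace the $j$-th occurrence of $u_i$ by a module whose $t$-th input is $x_{i,\pi_{i,t}(j),t}$. Read $\bot$ as $0$ at the root. This is a task in $\operatorname{Logic}(\mathcal L)$.

Call $x$ *consistent* if there is a $u$ with $x_{i,j,t}=u_i$ for all $i,j,t$. Its label is then $\Phi_\ell(\kappa,u)$. The test distribution is that of the consistent input for a uniform $u$.

Fix an inconsistent $x$ and an index $i$ whose bits are not all equal. The root is $\bot$ unless the $d$ sets
$$\{j:x_{i,\pi_{i,t}(j),t}=1\},\qquad t\in[d],$$
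coincide. These are independent uniform subsets of $[N]$ of fixed sizes. If the sizes are equal, they lie strictly between $0$ and $N$. So the sets coincide with probability at most $N^{1-d}$.

Given an oracle on $\{0,1\}^\ell$, simulate the learner for at most $n^c$ steps. Answer consistent queries using the oracle, and answer all other queries with $0$. This simulation is independent of the permutations. With oracle $\Phi_\ell(\kappa,\cdot)$, it therefore differs from a real run with probability at most $n^cN^{1-d}\le1/N$. Its predictor matches the oracle at a fresh $u$ with probability at least $0.8-o(1)$.

With a random oracle, this probability is at most $1/2+n^c2^{-\ell}=1/2+o(1)$. This contradicts Assumption 1.

**Decidability.** The type of a tree without inputs is its value. The type of a tree with binary inputs consists of its value at all zeros, its value at all ones, and the set of values it takes elsewhere. These types satisfy the hypothesis of Lemma 6, and they determine whether the two corners form a lock.

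Let $K$ be the threshold in that lemma. A lock restricts to a lock on every subtree. Descending the heavy path therefore shows that $\lambda=\infty$ exactly when some lock has size in $(K,kK]$. The functions computed by trees on at most $kK$ bits can be listed by a finite closure computation and inspected. ∎
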